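# On the Disturbance Moments Needed for Trackability over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study order $m$ moment tracking of $S_t=aS_{t-1}+W_t$, with i.i.d. disturbances, over a discrete memoryless channel with positive transition probabilities and positive capacity. Common randomness is allowed. Suppose that the channel is pairwise symmetric (for example, binary symmetric), that feedback is available, and that $a\ge1$ is below the anytime-capacity threshold. We show that a finite $r$-th disturbance moment guarantees trackability if and only if $r>m/(1-\theta)$, where $\theta$ solves an explicit Rényi divergence equation and is positive when $a>1$. The lower bound needs no symmetry and holds with or without feedback. It rules out integer-valued sources for which the known moment-entropy bounds stay bounded. For random walks, with or without feedback or symmetry, trackability is equivalent to $\mathbb E[|W|^m\log(1+|W|)]<\infty$.

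## I. Introduction

An estimator that follows an unstable process through a channel must keep up with the growth of the process. It must also react to occasional large disturbances. Sahai and Mitter [2] showed that anytime capacity governs the problem when the disturbances are bounded. Bacinoglu, Sun and Uysal [1] introduced *order $m$ moment trackability* for general processes. They derived necessary conditions for integer-valued processes, including unbounded ones, from moment-entropy inequalities related to Arikan's guessing inequality [3]. From these they obtained a bound on anytime capacity in terms of Gallager's function.

This paper asks whether such conditions can be sharpened into a characterization for unbounded sources. Results for other channels suggest that they can. Over a noiseless channel of sufficient rate, any disturbance moment of order above $m$ is enough [4], [5]. The same holds for $m=2$ over channels with erasures or time-varying rates [6]. For general discrete memoryless channels (DMCs) and Gaussian disturbances, Yüksel [7] obtained finite second moments under reliability conditions stronger than those of [2], and asked for a complete solution.

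Undetectable channel errors change the answer. A large disturbance is unlikely, so the estimator needs many outputs before it can believe in one, and the error is amplified in the meantime. We compute the cost of this delay. Our contributions, all for DMCs with positive transition probabilities and with common randomness allowed, are the following.

- For $a>1$, we prove a necessary tail condition that is strictly stronger than finiteness of the moment of an explicit order $\gamma(a)>m$ (Theorem 1).
- We show that the moment-entropy method of [1] cannot detect this condition (Theorem 2).
- Our main result is that, with feedback, every moment of order above $\gamma(a)$ is sufficient (Theorem 3 and Corollary 1). This holds for pairwise symmetric channels at all gains below the anytime threshold, and for all other channels at gains close to one.
- Without feedback or symmetry, an explicit finite moment is sufficient below the anytime threshold (Theorem 4). For random walks we give an exact criterion (Theorem 5).

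The proofs use several known ideas. The lower bound uses the posterior odds of quickest detection [8] with an exponential delay penalty, as in [9]. Lemma 2 is a controlled analogue of the moment bounds for sums of products in [10]. The codes use zooming quantizers [11], [4], [7] and a confirmation phase in the manner of [12].

## II. System Model

Fix $m>0$ and $a\ge1$. The source is
$$S_0=0,\qquad S_t=aS_{t-1}+W_t,$$
where the $W_t$ are independent copies of a real random variable $W$. It is integer-valued when $a$ and $W$ are. Logarithms are natural, and $C$ denotes a finite constant that may change from line to line.

The channel is a DMC $P(y|x)$ with finite alphabets, used once per step. **Throughout, all transition probabilities are positive and the rows $P(\cdot|x)$ are not all equal.** Put
$$\Lambda=\max_{x,x',y}\frac{P(y|x)}{P(y|x')}\in(1,\infty).$$

The terminals share randomness $\omega$. The source, $\omega$ and the channel noise are independent. The input $X_t$ is a function of $(W_{1:t},\omega)$, and also of $Y_{1:t-1}$ if there is feedback. The estimate $\hat S_t$ is a function of $(Y_{1:t},\omega)$.

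**Definition 1.** The source is *order $m$ moment trackable*, or simply *trackable*, if some encoder and estimator achieve $\sup_t\mathbb E|S_t-\hat S_t|^m<\infty$.

**Definition 2** (uniform anytime reliability [2]). Consider codes that have been supplied with $\lfloor Rt/\log2\rfloor$ bits by time $t$. The pair $(R,\alpha)$ is *attainable* if some such code has the following property. For every bit sequence and all $t\ge d\ge0$, the probability that the decoder at time $t$ errs on a bit supplied by time $t-d$ is at most $Ce^{-\alpha d}$.

Define the *anytime threshold* $a^*$ by
$$\log a^*=\sup\{\min(R,\alpha/m):(R,\alpha)\text{ is attainable without feedback}\},$$
and define $a^*_{\rm fb}$ likewise with feedback. By [2], $a^*_{\rm fb}$ is the critical gain for worst-case bounded disturbances. Random tree codes attain $(R,\alpha)$ without feedback whenever $\alpha$ is below the random coding exponent $E_r(R)$ [2, Sec. III-A]. Hence $a^*_{\rm fb}\ge a^*>1$.

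## III. Main Results

### A. Necessary Conditions for Trackability

For $s\in[0,1]$, let
$$g_{xx'}(s)=\sum_yP(y|x)^{1-s}P(y|x')^s,\qquad g(s)=\min_{x,x'}g_{xx'}(s).$$
Define
$$\theta(a)=\min\{s\in[0,1]:a^mg(s)\le1\},\qquad \gamma(a)=\frac m{1-\theta(a)},\tag{1}$$
whenever the set is nonempty. Lemma 3 shows that it is nonempty for all $a<a^*_{\rm fb}$. In terms of Rényi divergence, $\theta(a)$ is the smallest solution of
$$\theta\,\max_{x,x'}D_{1-\theta}\big(P(\cdot|x)\,\|\,P(\cdot|x')\big)=m\log a.$$
The function $g$ is continuous, with $g(0)=1$ and $g(s)=g(1-s)$. It follows that $\theta(1)=0$, that $\theta$ is strictly increasing, and that $\theta\le1/2$. Thus $m<\gamma(a)\le2m$ for $a>1$.

**Theorem 1.** Let $a>1$ be such that $\theta(a)$ exists. If the source is trackable, with or without feedback, then
$$\int_0^\infty u^{m-1}\Pr(|W|>u)^{1-\theta(a)}\,du<\infty.\tag{2}$$
In particular, $\mathbb E|W|^{\gamma(a)}<\infty$ is necessary. It is not sufficient, even for integer-valued $W$.

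*Proof:* See Appendix A.

The proof rests on two lemmas about posterior odds. Given numbers $p_d\ge0$, an *odds process* is an adapted sequence
$$\pi_d=(\pi_{d-1}+p_d)L_d,\qquad L_d=\mu_d(Y_d)/\nu_d(Y_d),\qquad \pi_0\ge0.$$
Here $\mu_d$ and $\nu_d$ are mixtures of channel rows that may depend on the past. Under the underlying measure $\mathbb P_0$, the conditional law of $Y_d$ is $\nu_d$. The cost of the process is
$$J_n=\sum_{d=0}^na^{md}\,\mathbb E_0\min(1,\pi_d).$$
Set $V_0(\pi)=\min(1,\pi)$ and
$$V_{n+1}(\pi)=\min(1,\pi)+a^m\min_{x,x'}\sum_yP(y|x')\,V_n\Big(\pi\frac{P(y|x)}{P(y|x')}\Big).\tag{3}$$
By induction, $V_n$ is concave in $\pi$ and nondecreasing in both $\pi$ and $n$. Write $V=\lim_nV_n$.

**Lemma 1.** Let $a>1$. Every odds process satisfies $J_n\ge V_n(\pi_0)$. If $V(1)<\infty$, then $\theta(a)$ exists. If $\theta(a)$ exists, then
$$V(\pi)\ge\Lambda^{-1}\min(1,\pi)^{1-\theta(a)}.$$

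*Proof:* See Appendix B.

The next lemma shows that the costs of disturbances at different times add up, although a single false alarm may be shared among them.

**Lemma 2.** Let $a>1$ be such that $\theta(a)$ exists. There is $c_0>0$, depending only on $a$, $m$ and the channel, with the following property. For every sequence $(p_d)$ with $\sum_dp_d\le1/4$ and every $T$, there is an $n$ such that all odds processes with this sequence and $\pi_0=0$ satisfy
$$J_n\ge c_0\sum_{d=1}^Ta^{md}p_d^{1-\theta(a)}.$$

*Proof:* See Appendix C.

### B. Limits of the Moment-Entropy Bounds

The necessary conditions in [1] start by applying a moment-entropy inequality to the posterior of the source. This bounds $\mathbb E|S_t-\hat S_t|^m+1$ from below, for integer estimates, by a factor smaller than one times
$$M_t(\rho)=\mathbb E\Big[\Big(\sum_{k\in\mathbb Z}\Pr(S_t=k\mid Y_{1:t},\omega)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big],\qquad 0<\rho\le m.$$
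Even an exact evaluation of $M_t(\rho)$ would miss Theorem 1.

**Theorem 2.** Let $a<a^*$ be a positive integer. Let $W$ be integer-valued, with $\mathbb E|W|^r<\infty$ for some $r>m$. Then some encoder without feedback achieves $\sup_tM_t(\rho)<\infty$ for all $0<\rho\le m$.

*Proof:* See Appendix G.

For example, take $a=m=2$, and let one channel use consist of ten uses of a binary symmetric channel (BSC) with crossover probability $0.1$. Gallager's function satisfies $E_0(1)=10\log1.25>2.23$. Since $E_r(R)\ge E_0(1)-R$, the pair $(0.7,1.5)$ is attainable, and so $a<a^*$. The bound $\log a\le E_0(m)/m$ of [1, Corollary 2] also holds strictly. Equation (1) gives $\gamma(2)\approx2.180$.

Now let $\Pr(W=k)$ be proportional to $(1+|k|)^{-3.1}$. Then $W$ has all moments of order below $2.1$, so Theorem 2 applies. By Theorem 1, however, no code tracks this source in mean square, even with feedback.

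### C. Sufficient Conditions for Trackability

Lemma 1 also helps to construct codes. An anytime code must eventually correct its own errors, and Lemma 1 says that correcting unlikely errors is expensive. The posterior of a good code must therefore have light tails, measured on a scale that the decoder knows.

**Lemma 3.** Let $1<c<a^*_{\rm fb}$. Then $\theta(c)$ exists. Let $m<r'<\gamma(c)$, and let $U$ be uniform on $[0,1)$. There is a feedback code for $U$ whose decoder produces estimates $\hat U_t$ and radii $\delta_t>0$ with
$$\sum_{t\ge0}c^{mt}\,\mathbb E\big[\delta_t^m+\delta_t^{m-r'}|U-\hat U_t|^{r'}\big]<\infty.\tag{4}$$

*Proof:* See Appendix D.

The radius tells the decoder when a suspected overflow deserves a confirmation test. No fixed share of the channel has to be reserved for such tests, so the construction works up to the anytime threshold.

**Definition 3.** A channel is *pairwise symmetric* if $g_{xx'}(s)=g_{xx'}(1-s)$ for all $x,x'$ and $s$.

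This class contains the binary-input output-symmetric channels and the $q$-ary symmetric channels. It is closed under products.

**Theorem 3.** Suppose that feedback is available and that one of the following holds:

1. the channel is pairwise symmetric and $1\le a<a^*_{\rm fb}$;
2. $1\le a<a_0$, where $a_0>1$ is a constant depending only on the channel and $m$.

If $\mathbb E|W|^r<\infty$ for some $r>\gamma(a)$, then the source is trackable.

*Proof:* See Appendix E.

**Corollary 1.** With feedback, under either assumption of Theorem 3, the condition $\mathbb E|W|^r<\infty$ guarantees trackability if and only if $r>\gamma(a)$.

*Proof:* Combine Theorem 3 with Theorem 1 if $a>1$, and with Theorem 5 below if $a=1$. ∎

For the BSC with crossover probability $p<1/2$, the critical order is $m/(1-\theta)$, where
$$\Big(\frac{1-p}p\Big)^{\theta}=\frac{a^{-m}-\sqrt{a^{-2m}-4p(1-p)}}{2p}.$$

The last two results need neither feedback nor symmetry.

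**Theorem 4.** Let $(R,\alpha)$ be attainable, with $R>\log a$ and $\alpha>m\log a$. If $\mathbb E|W|^r<\infty$ for some
$$r>\frac{m\alpha}{\alpha-m\log a},$$
then the source is trackable. Feedback is used only if the anytime code uses it.

*Proof:* See Appendix F.

In particular, Gaussian disturbances can be tracked at every gain below the anytime threshold, without the additional reliability conditions of [7].

**Theorem 5.** Let $a=1$. With or without feedback, the source is trackable if and only if
$$\mathbb E\big[|W|^m\log(1+|W|)\big]<\infty.$$

*Proof:* See Appendix H.

## IV. Conclusion

Over a channel with positive transition probabilities, tracking an unbounded source requires a tail condition that neither the anytime threshold nor the quantities $M_t(\rho)$ express. For pairwise symmetric channels with feedback, the critical moment order is exactly $\gamma(a)$ at every gain below the anytime threshold. For $a>1$ without feedback, and for asymmetric channels at larger gains, Theorems 1 and 4 only bound this order from both sides. We have not characterized trackability for $a>1$ when the tail index equals $\gamma(a)$.

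## Appendix

We repeatedly use the Bayes error formula. Let $A_0$ and $A$ be disjoint events. Let $\pi$ be the density of $\Pr(A\cap\cdot)$ with respect to $\Pr(A_0\cap\cdot)$ on a $\sigma$-field $\mathcal F$. Then every $\mathcal F$-measurable test between the two events errs with probability at least
$$\Pr(A_0)\,\mathbb E[\min(1,\pi)\mid A_0].\tag{5}$$

### A. The Proof of Theorem 1

Let $E_t=|S_t-\hat S_t|$, and suppose that $\sup_t\mathbb EE_t^m<\infty$. For any fixed output $y$,
$$\mathbb EE_1^m\ge\min_xP(y|x)\;\mathbb E|W_1-\hat S_1(y,\omega)|^m.$$
Since $\omega$ is independent of $W_1$, this gives $\mathbb E|W|^m<\infty$. We can therefore choose $K>0$ with $\sum_{d\ge1}\Pr(|W|>Ka^{d/2})\le1/8$. Put $K'=K\sum_{d\ge0}a^{-d/2}$.

Fix a starting time $j\ge0$ and define the disjoint events
$$A_0=\{|W_{j+d}|\le Ka^{d/2}\text{ for all }d\ge1\},$$
$$A_i=\{|W_{j+i}|>3K'a^i,\ \ |W_{j+d}|\le Ka^{d/2}\text{ for all }d\ge1,\ d\ne i\},\qquad i\ge1.$$
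Then $\Pr(A_0)\ge7/8$. The numbers $p_i=\Pr(A_i)/\Pr(A_0)$ do not depend on $j$, and
$$p_i\ge\Pr(|W|>3K'a^i),\qquad\sum_ip_i\le1/7.$$

Let $\mathcal F_d=\sigma(\omega,W_{1:j},Y_{1:j+d})$ and $\mathbb P_i=\Pr(\cdot|A_i)$, omitting null events. Let $\pi_d$ be the density of $\sum_{1\le i\le d}p_i\mathbb P_i$ with respect to $\mathbb P_0$ on $\mathcal F_d$. By independence and causality, $\mathbb P_d=\mathbb P_0$ on $\mathcal F_{d-1}$. Hence this measure has density $\pi_{d-1}+p_d$ on $\mathcal F_{d-1}$. Under it, and under $\mathbb P_0$, the conditional law of the next output is a mixture of channel rows. So $(\pi_d)$ is an odds process with $\pi_0=0$.

The quantity $a^{-d}|S_{j+d}-a^dS_j|$ is at most $K'$ on $A_0$ and exceeds $2K'$ on $A_1\cup\dots\cup A_d$. Test between these events by comparing $a^{-d}|\hat S_{j+d}-a^dS_j|$ with $3K'/2$. By (5),
$$\Pr(E_{j+d}\ge K'a^d/2)\ge\tfrac78\,\mathbb E_0\min(1,\pi_d).\tag{6}$$
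On the other hand, summing a geometric series gives, for every $t$,
$$\sum_{d\ge1}a^{md}\Pr(E_t\ge K'a^d/2)\le C\,\mathbb EE_t^m\le C.$$

Multiply (6) by $a^{md}$ and sum over $1\le d\le n$ and $0\le j<n$. Fewer than $2n$ times $t=j+d$ occur. Thus, for every $n$, some $j$ has $J_n\le C$, with $C$ independent of $n$. Lemma 2, applied for every $T$, gives
$$\sum_{d\ge1}a^{md}\Pr(|W|>3K'a^d)^{1-\theta(a)}<\infty,$$
which is equivalent to (2).

Write $\gamma=\gamma(a)$. Raising each term to the power $\gamma/m>1$ preserves summability, so $\mathbb E|W|^\gamma<\infty$. Finally, take an integer-valued $W$ whose tail is of order $u^{-\gamma}(\log u)^{-\gamma/m}$. It has a finite $\gamma$-th moment and violates (2). ∎

### B. The Proof of Lemma 1

The map $(\mu,\nu)\mapsto\sum_y\nu(y)V_n(\pi\mu(y)/\nu(y))$ is jointly concave. Its minimum over pairs of mixtures is therefore attained at a pair of rows. Together with the monotonicity of $V_n$, this gives $J_n\ge V_n(\pi_0)$ by induction.

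If $V(1)=\infty$, concavity and monotonicity give $V=\infty$ on $(0,\infty)$, and nothing remains to prove. Assume that $V(1)<\infty$, and define
$$h(q)=a^mg(1-q),\qquad I_k(q)=\inf_{0<\pi\le\Lambda^{-k}}V(\pi)\pi^{-q}.$$
Passing to the limit in (3) gives $I_{k+1}(q)\ge h(q)I_k(q)$ for $q\in[0,1]$.

Suppose that $I_0(q)>0$ and $h(q)>1$. There are two consequences.

(i) Since $I_1(q)>I_0(q)$, the infimum $I_0(q)$ may be taken over $[1/\Lambda,1]$. There $V(\pi)\ge\pi$, so $I_0(q)\ge1/\Lambda$.

(ii) Put $\epsilon=\log h(q)/\log\Lambda>0$. For $\Lambda^{-k-1}<\pi\le\Lambda^{-k}$,
$$V(\pi)\ge I_0(q)h(q)^k\pi^q\ge I_0(q)h(q)^{-1}\pi^{q-\epsilon}.$$
Hence $I_0(q-\epsilon)>0$.

The function $I_0$ is nondecreasing. Let $q_0=\inf\{q\in\mathbb R:I_0(q)>0\}$. We have $q_0\in[0,1]$, because $\pi\le V(\pi)\le V(1)$ on $(0,1]$.

Suppose that $h(q_0)>1$. Then $I_0(q_0)>0$: this is immediate if $q_0=1$, and otherwise it follows from (i) as $q\downarrow q_0$. Now (ii) contradicts the definition of $q_0$.

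Hence $h(q_0)\le1$. So $\theta(a)$ exists and $q_0\le1-\theta(a)$. Statement (i) now applies to every $q\in(1-\theta(a),1]$. Letting $q\downarrow1-\theta(a)$ proves the bound for $\pi\le1$, and monotonicity extends it to $\pi>1$. ∎

### C. The Proof of Lemma 2

Write $\beta=1-\theta(a)$. Define nonnegative quantities by
$$v_d^2=a^{md}p_d^\beta,\quad w_d^2=a^{md}(\pi_{d-1}+p_d)^\beta,\quad z_d^2=a^{m(d+1)}\pi_d^\beta,\quad\xi_d^2=a^mL_d^\beta.$$
Then $w_d\ge\max(z_{d-1},v_d)$ and $z_d=w_d\xi_d$.

Let $\mathbb E'$ denote expectation under $\mathbb P_0$ given the past before step $d$, and put $\chi_d=\mathbb E'\xi_d^2-1$. Joint concavity of $\sum_y\mu(y)^\beta\nu(y)^{1-\beta}$ and (1) give $\chi_d\ge0$. Jensen's inequality gives $\chi_d\le a^m$.

If $\chi_d=0$, then $\mathbb E'\xi_d<1$. Otherwise $\xi_d\equiv1$, so $L_d$ would be a constant smaller than one, whereas $\mathbb E'L_d=1$. The set of pairs $(\mu,\nu)$ is compact. So there are $\kappa\in(0,1)$ and $K<\infty$ such that, for every pair,
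$$\mathbb E'\xi_d\le\kappa^2+K\chi_d.\tag{7}$$

Let $\lambda_d=\max_{d\le i\le T}\kappa^{i-d}v_i$ and $\lambda_{T+1}=0$. With $\Sigma=\sum_{d\le T}v_d^2$, we have
$$\lambda_d\ge v_d,\qquad\lambda_d\ge\kappa\lambda_{d+1},\qquad\sum_d\lambda_d^2\le\frac{\Sigma}{1-\kappa^2}.$$
For $\epsilon>0$, put $H_d=z_d^2-2\epsilon\lambda_{d+1}z_d$, so that $H_0=0$. Since $w_d\ge z_{d-1}\ge0$,
$$w_d^2-2\epsilon\lambda_dw_d\ge H_{d-1}-\epsilon^2\lambda_d^2.$$
By (7),
$$\begin{aligned}\mathbb E'H_d-(w_d^2-2\epsilon\lambda_dw_d)&\ge\chi_d(w_d^2-2\epsilon K\lambda_{d+1}w_d)+2\epsilon w_d(\lambda_d-\kappa^2\lambda_{d+1})\\&\ge-a^m\epsilon^2K^2\lambda_{d+1}^2+2\epsilon(1-\kappa)v_d^2.\end{aligned}$$

Let $\sigma$ be the minimum of $T$ and the first time at which $\pi_d\ge1$. The process $\pi_d$ is a nonnegative submartingale with $\mathbb E_0\pi_T\le1/4$. Doob's inequality gives $\mathbb P_0(\sigma=T)\ge3/4$. Summing the last two displays up to time $\sigma$ yields
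$$\mathbb E_0z_\sigma^2\ge\mathbb E_0H_\sigma\ge\big(\tfrac32\epsilon(1-\kappa)-C\epsilon^2\big)\Sigma.\tag{8}$$
Fix $\epsilon$ so that the coefficient is positive.

The value $\pi_\sigma$ is either zero or lies in a compact subinterval of $(0,2\Lambda]$ determined by $p_1,\dots,p_T$. The $V_k$ are continuous and increase to $V$. By Lemma 1 and compactness, some $k$ satisfies $V_k(\pi)\ge\min(1,\pi)^\beta/(2\Lambda)$ on that interval. Applying Lemma 1 conditionally from time $\sigma$ onward gives
$$J_{T+k}\ge\mathbb E_0[a^{m\sigma}V_k(\pi_\sigma)]\ge a^{-m}(2\Lambda)^{-2}\,\mathbb E_0z_\sigma^2.$$
Together with (8), this proves the lemma. ∎

### D. The Proof of Lemma 3

Choose $(R,\alpha)$ attainable with feedback such that $\min(R,\alpha/m)>\log c$. Supply the binary digits of $U$ to the anytime code, and form $\hat U_t$ from the decoded digits. If all digits supplied by time $t-d$ are correct, the error is at most $2e^{-R(t-d)}$. Hence, for some $c_1>c$,
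$$\mathbb E|U-\hat U_t|^m\le C\sum_{d=0}^te^{-\alpha d}e^{-mR(t-d)}\le Cc_1^{-mt}.$$
With $\mathcal F_t=\sigma(\omega,Y_{1:t})$, define
$$\delta_t^m=\sum_{d\ge0}c^{md}\,\mathbb E\big[|U-\hat U_{t+d}|^m\mid\mathcal F_t\big].$$
Then $\mathbb E\delta_t^m\le Cc_1^{-mt}$. Also $\delta_t>0$, because the posterior of $U$ has a density.

Condition on $\mathcal F_t$. Consider two sets of values of $U$ at distance at least $\ell>0$, with probabilities $q_0>0$ and $q_1$. Their posterior odds at the times $t+d$ form an odds process with $p_d=0$ and $\pi_0=q_1/q_0$. Decide in favor of the set nearer to $\hat U_{t+d}$. A wrong decision implies an error of at least $\ell/2$. By (5) and Lemma 1, with gain $c$ in place of $a$,
$$\delta_t^m\ge(\ell/2)^mq_0V(q_1/q_0).\tag{9}$$
Taking $t=0$ and the sets $[0,1/3)$ and $[2/3,1)$ shows that $V(1)<\infty$. Thus $\theta(c)$ exists.

Next take the sets $\{|U-\hat U_t|\le2^{1/m}\delta_t\}$ and $\{|U-\hat U_t|>u\delta_t\}$, where $u\ge2^{1+1/m}$. Markov's inequality gives $q_0\ge1/2$, and we may take $\ell=u\delta_t/2$. So (9) gives $V(q_1)\le2(4/u)^m$. By Lemma 1,
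$$\Pr(|U-\hat U_t|>u\delta_t\mid\mathcal F_t)\le Cu^{-\gamma(c)}.$$
Since $r'<\gamma(c)$, integration gives $\mathbb E[|U-\hat U_t|^{r'}\mid\mathcal F_t]\le C\delta_t^{r'}$. The $t$-th term of (4) is therefore at most $C(c/c_1)^{mt}$. ∎

### E. The Proof of Theorem 3

*1) Parameters.* We first find $c\in(a,a^*_{\rm fb})$ and inputs $x,x'$ with
$$a^mg_{xx'}(\theta(a))=1,\qquad a^mg_{xx'}(1-\theta(c))<1.\tag{10}$$
In both cases of the theorem, take a pair with distinct rows that attains $g(\theta(a))$. Its function $g_{xx'}$ is strictly convex.

In the pairwise symmetric case, $g_{xx'}$ is strictly decreasing on $[0,1/2]$. Any $c\in(a,a^*_{\rm fb})$ works, because $\theta(a)<\theta(c)\le1/2$.

In the general case, fix $c\in(1,a^*_{\rm fb})$. Every pair with distinct rows has $g_{xx'}(1-\theta(c))<1$. So (10) holds for all $a$ below some $a_0\in(1,c]$.

By lowering $r$, we may assume that $\gamma(a)<r<\gamma(c)$. Note that $m/\gamma(c)=1-\theta(c)$. By (10) and continuity, we can choose $r'\in(r,\gamma(c))$ and $s'\in(m/r',1)$ with $a^mg_{xx'}(s')<1$. Choose also $s\in(\theta(a),1-m/r)$. Then $s<1/2<s'$, and convexity gives $a^mg_{xx'}(s)<1$. Hence some $B\in(a^m,c^m)$ satisfies
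$$Bg_{xx'}(s)\le1,\qquad Bg_{xx'}(s')\le1,\qquad r(1-s)>m,\qquad r's'>m.\tag{11}$$

Define
$$\Phi(z,\Delta)=\Delta^m+\Delta^{m-r}|z|^r\ \ge|z|^m.$$
In steps 2–4 we build a feedback code for a single real number $z$. Its decoder outputs $\hat z_n$ and $D_n>0$ such that
$$\mathbb E\,\Phi(z-\hat z_n,D_n)\le CB^{-n}\Phi(z,1)\quad\text{for all }z\text{ and }n.\tag{12}$$

*2) The code.* Let $\eta\in(0,1/8]$ and $N>1$ be constants to be chosen. The code runs in cycles, each with fresh common randomness. Each cycle has a range $\Delta$ known to both terminals, initially $\Delta=1$. Call $z$ *inside* if $|z|\le\Delta$, and *outside* otherwise.

*Phase I.* Let $u=z/(8\Delta)$ if $z$ is inside, and $u=1/2$ otherwise. The encoder adds a shared uniform dither to $u$ modulo one, and sends the result with the code of Lemma 3. The decoder subtracts the dither from its estimate to obtain $\hat u_t\in[-1/2,1/2)$. Here $t$ is the time since the cycle began. The phase ends at
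$$\tau=\inf\{t\ge0:|\hat u_t|>3/8\text{ and }\delta_t\le\eta\},$$
which may be infinite.

*Phase II.* The encoder repeats $x'$ if $z$ is inside, and $x$ otherwise. Let $\ell_j$ be the product of the ratios $P(Y|x)/P(Y|x')$ over the first $j$ outputs of this phase. The phase ends at the first time $\sigma$ at which $\ell_\sigma\le\eta^{r'}$ (*reject*) or $\ell_\sigma\ge N^r$ (*accept*). The next cycle has range $\Delta'=\Delta$ after a rejection, and $\Delta'=N\Delta$ after an acceptance.

*Output.* If $t<\tau$ and $|\hat u_t|\le3/8$, the decoder outputs $(\hat z,D)=(8\Delta\hat u_t,\Delta\delta_t)$. At all other times it outputs $(0,\Delta)$.

*3) One cycle.* Let $e_t$ be the distance from $\hat u_t$ to $u$ modulo one, and put $\Psi_t=\delta_t^m+\delta_t^{m-r'}e_t^{r'}$. The dither makes the transmitted number uniform for every $z$. So (4) gives
$$\sum_tB^t\,\mathbb E\Psi_t\le C,\tag{13}$$
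uniformly in $z$ and $\Delta$, where the code of Lemma 3 is thought of as running forever. Comparing $e_t$ with $\delta_t$ shows that $\Psi_t\ge e_t^m$ and $\Psi_t\ge\delta_t^{m-r}e_t^r$.

Write $\mathbb E_{\rm in}$ and $\mathbb E_{\rm out}$ for expectations in the two cases. If $z$ is inside and $\tau=t$, then $e_t\ge1/4$ and $\delta_t\le\eta$, so $\Psi_t\ge4^{-r'}\eta^{m-r'}$. If $z$ is outside and $\tau>t$, then $\delta_t>\eta$ or $e_t\ge1/8$, so $\Psi_t\ge\eta^m$. By (13),
$$\mathbb E_{\rm in}[B^\tau;\tau<\infty]\le C\eta^{r'-m},\qquad\mathbb E_{\rm out}B^\tau\le C\eta^{-m}.\tag{14}$$

Let $q\in\{s,s'\}$. By (11), $B^j\ell_j^{1-q}$ is a supermartingale when $z$ is inside, and $B^j\ell_j^{-q}$ is one when $z$ is outside. Moreover, $\eta^{r'}/\Lambda\le\ell_\sigma\le\Lambda N^r$. Optional stopping gives
$$\begin{aligned}\mathbb E_{\rm in}[B^\sigma;\text{reject}]&\le\Lambda\eta^{-r'(1-s')},&\mathbb E_{\rm in}[B^\sigma;\text{accept}]&\le N^{-r(1-s)},\\ \mathbb E_{\rm out}[B^\sigma;\text{reject}]&\le\eta^{r's'},&\mathbb E_{\rm out}[B^\sigma;\text{accept}]&\le\Lambda N^{rs}.\end{aligned}\tag{15}$$
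The same supermartingales show that $\sup_jB^j\Pr(\sigma>j)<\infty$ in both cases.

Define $F(\Delta)=\Delta^m$ if $z$ is inside, and $F(\Delta)=N^r\Delta^{m-r}|z|^r$ otherwise. If $z$ is inside, then $F(N\Delta)=N^mF(\Delta)$. If it is outside, then $F(N\Delta)\le N^{m-r}F(\Delta)$, whether or not the new range contains $z$. Multiplying (14) and (15), we obtain in both cases
$$\mathbb E[B^{\tau+\sigma}F(\Delta');\tau+\sigma<\infty]\le C\big(\eta^{r's'-m}+\eta^{-m}N^{m-r(1-s)}\big)F(\Delta),\tag{16}$$
with $C$ independent of $\eta$ and $N$. By (11), we can take $\eta$ small and then $N$ large, so that the right side is at most $F(\Delta)/2$. From now on, constants may depend on $\eta$ and $N$.

*4) The error at a fixed time.* For $t<\tau$ we have $\Phi(z-\hat z,D)\le CF(\Delta)\Psi_t$, by the following three cases.

- If $|\hat u_t|\le3/8$ and $z$ is inside, then $|z-\hat z|=8\Delta e_t$.
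- If $|\hat u_t|\le3/8$ and $z$ is outside, then $|z-\hat z|\le4|z|\le32|z|e_t$.
- If $|\hat u_t|>3/8$, then $\Psi_t\ge\eta^m$, and the output has $\Phi(z,\Delta)\le2F(\Delta)$.

In Phase II the output again has $\Phi\le2F(\Delta)$, and
$$B^t\Pr(\tau\le t<\tau+\sigma)=\sum_{k\le t}B^k\Pr(\tau=k)\,B^{t-k}\Pr(\sigma>t-k)\le C.$$
Together with (13), these bounds give
$$B^t\,\mathbb E[\Phi(z-\hat z,D);t<\tau+\sigma]\le CF(\Delta)\quad\text{for every }t.$$

Let cycle $i\ge0$ start at time $t_i$ with range $\Delta^{(i)}$. Every cycle lasts at least one step, so time $n$ belongs to exactly one cycle. By (16),
$$B^n\,\mathbb E\Phi(z-\hat z_n,D_n)\le C\sum_i\mathbb E[B^{t_i}F(\Delta^{(i)});t_i<\infty]\le C\sum_i2^{-i}F(1).$$
Since $F(1)\le N^r\Phi(z,1)$, this proves (12).

*5) Tracking.* Use blocks of length $n$, and write
$$\bar W_{k+1}=\sum_{i=1}^na^{n-i}W_{kn+i},\qquad Z_k=S_{kn}-\hat S_{kn}.$$
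Start with $\hat S_0=0$ and $\Delta_0=1$. During the times $kn+1,\dots,(k+1)n$, send $z=Z_k/\Delta_k$ with a fresh copy of the code above. Then set
$$\hat S_{(k+1)n}=a^n(\hat S_{kn}+\Delta_k\hat z_n),\qquad\Delta_{k+1}=\max(1,a^n\Delta_kD_n).$$
We have $Z_{k+1}=a^n\Delta_k(z-\hat z_n)+\bar W_{k+1}$. Since $r>m$,
$$\Phi(Z_{k+1},\Delta_{k+1})\le1+2^ra^{mn}\Delta_k^m\,\Phi(z-\hat z_n,D_n)+2^r|\bar W_{k+1}|^r.$$
Now $\Delta_k^m\Phi(z,1)=\Phi(Z_k,\Delta_k)$. So (12) gives
$$\mathbb E\Phi(Z_{k+1},\Delta_{k+1})\le C(a^m/B)^n\,\mathbb E\Phi(Z_k,\Delta_k)+1+2^r\mathbb E|\bar W_1|^r,$$
with $C$ independent of $n$. For large $n$ the coefficient is below one, and hence $\sup_k\mathbb E|Z_k|^m<\infty$. The estimates $\hat S_{kn+i}=a^i\hat S_{kn}$, $0\le i<n$, then track the source. ∎

### F. The Proof of Theorem 4

The assumption on $r$ lets us choose $b>a$ with
$$a^r<b^{r-m},\qquad m\log b<\alpha.$$

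*1) The quantizer.* Use blocks of length $n$, with $\bar W_k$ as above, and let $N=\lceil4a^n\rceil$. The quantizer keeps a center $G_k$ and a range $\Delta_k$, starting from $G_0=0$ and $\Delta_0=1$. Put $Z_k=S_{kn}-G_k$.

- If $|Z_k|\le\Delta_k$, symbol $k$ names which of $N$ equal cells of $[-\Delta_k,\Delta_k]$ contains $Z_k$. With $q_k$ the midpoint of that cell, set $G_{k+1}=a^n(G_k+q_k)$ and $\Delta_{k+1}=\max(1,\Delta_k/2)$.
- Otherwise, symbol $k$ is *overflow*. Set $G_{k+1}=a^nG_k$ and $\Delta_{k+1}=b^n\Delta_k$.

In the first case, $|Z_{k+1}-\bar W_{k+1}|\le\Delta_{k+1}/2$. Consequently,
$$\text{if a run of overflows starts at }i,\text{ then }|Z_i|\le2|\bar W_i|.\tag{17}$$

Take $n$ so large that $2^r(a^rb^{m-r})^n\le1/4$. With $K=4b^{mn}$, put
$$F_k=\Delta_k^m+K\Delta_k^{m-r}|Z_k|^r\,\mathbf 1\{|Z_k|>\Delta_k\}.$$
If there is no overflow at $k$, then (17) gives
$$F_{k+1}\le1+2^{-m}F_k+K2^r|\bar W_{k+1}|^r.$$
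If there is an overflow, then $Z_{k+1}=a^nZ_k+\bar W_{k+1}$ and $b^{mn}\Delta_k^m\le F_k/4$. Hence
$$F_{k+1}\le F_k/2+K2^r|\bar W_{k+1}|^r.$$
It follows that
$$\sup_k\mathbb E[\Delta_k^m+|Z_k|^m]<\infty.\tag{18}$$
This step did not use the condition $m\log b<\alpha$.

*2) Transmission.* Since $R>\log a$, for large $n$ symbol $k$ fits into the bits supplied during the times $kn+1,\dots,(k+1)n$. At time $kn$, the decoder runs the recursion on its current estimates of symbols $0,\dots,k-1$ and obtains $\hat G_k$. It reads invalid bit patterns as overflow.

Let $D\in\{0,\dots,k\}$ be the least $d$ for which symbols $0,\dots,k-d-1$ are all correct. The symbols depend only on the source, so Definition 2 gives
$$\Pr(D=d\mid W_1,W_2,\dots)\le Ce^{-\alpha nd}.\tag{19}$$
On $\{D=d\}$, the two recursions agree at step $k-d$. A range grows by a factor of at most $b^n$ per step. So both centers at step $k$ lie within $d\,b^{nd}\Delta_{k-d}$ of $a^{nd}G_{k-d}$. Therefore
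$$\mathbb E|G_k-\hat G_k|^m\le C\sum_{d\le k}d^m(b^me^{-\alpha})^{nd}\,\mathbb E\Delta_{k-d}^m\le C.$$
By (18), the estimates $\hat S_{kn+i}=a^i\hat G_k$, $0\le i<n$, track the source. ∎

### G. The Proof of Theorem 2

Choose $(R,\alpha)$ attainable without feedback, with $R>\log a$ and $\alpha>m\log a$. Fix $m'\in(m,r)$ and $b>a$ with $a^r<b^{r-m'}$. Use the encoder of Appendix F, with $n$ also large enough that $(N+1)^m<e^{\alpha n}$. Then (19) holds, and (18) holds with $m'$ in place of $m$. So for $t=kn+i$ with $0\le i<n$, the $m'$-th moment of $S_t-a^iG_k$ is bounded.

Given $(Y_{1:t},\omega)$, define a distribution $Q$ on $\mathbb Z$ by the following experiment.

1. Draw $d\in\{0,\dots,k\}$ with probability proportional to $(d+1)^{-2}$.
2. Replace the last $d$ of the $k$ decoded symbols by independent uniform symbols, and compute the resulting center $G$.
3. Draw $j\in\mathbb Z$ with probability proportional to $(1+|j|)^{-m'/m}$, and output $\lfloor a^iG\rfloor+j$.

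Considering only $d=D$ and the true symbols, we get
$$Q(S_t)^{-m}\le C(D+1)^{2m}(N+1)^{mD}\big(2+|S_t-a^iG_k|\big)^{m'}.$$
By (19), the expectation of the right side is bounded in $t$.

For any distribution $\Pi$ on $\mathbb Z$, Hölder's inequality gives
$$\Big(\sum_j\Pi(j)^{\frac1{1+\rho}}\Big)^{1+\rho}\le\sum_j\Pi(j)Q(j)^{-\rho}.$$
Taking $\Pi$ to be the posterior of $S_t$ shows that $M_t(\rho)\le\mathbb E\,Q(S_t)^{-m}\le C$ for $\rho\le m$. ∎

### H. The Proof of Theorem 5

*1) Necessity, with feedback allowed.* As in Appendix A, trackability implies $\mathbb E|W|^m<\infty$. Put $\epsilon=m/(2\log\Lambda)$. For large $u$, let $n=\lfloor\epsilon\log u\rfloor$, and consider the last $n$ disturbances at a time $t\ge n$.

Let $A_0$ be the event that all of them have modulus at most $u/(4n)$. Let $A_i$ be the event that the $i$-th has modulus above $u$ and the others have modulus at most $u/(4n)$. For large $u$, Markov's inequality gives $\Pr(A_0)\ge1/2$. The ratio $p=\Pr(A_i)/\Pr(A_0)$ satisfies
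$$\Pr(|W|>u)\le p\le Cu^{-m}.$$

Form the odds process as in Appendix A, with starting time $t-n$. For large $u$ we have $\pi_n\le np\Lambda^n\le1$, so $\mathbb E_0\min(1,\pi_n)=np$. The increment $|S_t-S_{t-n}|$ is at most $u/4$ on $A_0$ and exceeds $3u/4$ on each $A_i$. By (5), there is $u_0$, independent of $t$, such that
$$\Pr(|S_t-\hat S_t|\ge u/4)\ge\tfrac12\lfloor\epsilon\log u\rfloor\Pr(|W|>u)\quad\text{for }u_0\le u\le e^{t/\epsilon}.$$
Multiply by $u^{m-1}$, integrate, and let $t\to\infty$. This gives $\mathbb E[|W|^m\log(1+|W|)]<\infty$.

*2) Sufficiency, without feedback.* Take any attainable pair with $R,\alpha>0$. Use the scheme of Appendix F with $N=4$ and $b^n=2$. Choose $n$ so large that a symbol fits into one block and $2^m<e^{\alpha n}$. The transmission step is unchanged, so it remains to prove (18).

Suppose that there is an overflow at $k$, in a run that started at $k-h$. By (17),
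$$2^h\le\Delta_k<|Z_k|\le2\sum_{l=k-h}^k|\bar W_l|.$$
The terms smaller than $2^h/(4(h+1))$ contribute at most half of the sum. Each remaining term satisfies $k-l\le h\le C_1\log(2+|\bar W_l|)$, for an absolute constant $C_1$. Thus $|Z_k|\le4H_k$ at every overflow, where
$$H_k=\sum_{l\le k}|\bar W_l|\,\mathbf 1\{k-l\le C_1\log(2+|\bar W_l|)\}.$$

The summands are independent and nonnegative. For $0<q\le m$, the sum of their $q$-th moments is at most
$$\mathbb E\big[|\bar W_1|^q\big(1+C_1\log(2+|\bar W_1|)\big)\big]<\infty.$$
Hence $\sup_k\mathbb EH_k^m<\infty$. For $m\le1$ this follows from subadditivity. For $m>1$ it follows from Rosenthal's inequality [13], which states that independent nonnegative variables satisfy
$$\mathbb E\Big(\sum_l\xi_l\Big)^m\le C_m\Big[\sum_l\mathbb E\xi_l^m+\Big(\sum_l\mathbb E\xi_l\Big)^m\Big].$$

Finally, $\Delta_{k+1}^m\le1+2^{-m}\Delta_k^m+(8H_k)^m$ and $|Z_k|\le\max(\Delta_k,4H_k)$. These bounds give (18). ∎
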